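\documentclass[12pt]{article}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bM}{\mathbf{M}}
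\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{A Short Convergence Proof for\\ Duality Driven Benders Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{BS18} proposed duality driven Benders decomposition (DDBD) for two-stage adaptive linear optimization without relatively complete recourse. Their main theorem states that, if the uncertainty set is a polytope, DDBD reaches an optimal first-stage decision in finitely many steps. We prove this theorem by a count of vertices and one chain of inequalities. The proof (a) uses none of their auxiliary results and (b) imports only the optimality conditions of linear optimization. We also verify their two oracles directly, with small repairs, and lower the iteration bound for the partitioning oracle from doubly to singly exponential.
\end{abstract}

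\section{Introduction}
In \emph{robust optimization}, a decision is judged by its worst outcome over a set of possible data. In the two-stage version \citep{BGGN04}, some variables may be chosen after the data are observed. We consider the linear model
\begin{equation}\label{eq:problem}
\min_{\bx\in X}\ \max_{\bu\in U}\ \min_{\by\in Y(\bx,\bu)}\ \ba^T\bx+\bb^T\by,
\end{equation}
where $X\subseteq\real^n$ may carry integrality constraints, and
\[
Y(\bx,\bu)=\{\by\in\real^m_+:\bA\bx+\bB\by+\bC\bu\geq\bc\},\qquad
U=\{\bu\in\real^l_+:\bD\bu\leq\bd\},
\]
with $\bc\in\real^r$ and $\bd\in\real^d$. As in \citet{BS18}, the set $U$ is a nonempty polytope and Problem~\eqref{eq:problem} is bounded below. A decision $\bx\in X$ is \emph{feasible} if $Y(\bx,\bu)\neq\emptyset$ for all $\bu\in U$. Relatively complete recourse means that every decision is feasible. We require only the following.

\begin{assumption}[Feasibility]\label{ass:feas}
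At least one $\bx\in X$ is feasible.
\end{assumption}

The column-and-constraint generation (CCG) method of \citet{ZZ13} solves \eqref{eq:problem} over a finite subset of $U$, adds a worst-case realization for the resulting decision, and repeats. To handle infeasible decisions, \citet{AP16} use a separation problem based on Farkas' lemma. The DDBD method of \citet{BS18} instead combines a fast oracle, which may overlook infeasibility, with an exact one that is called only when the first makes no progress. Their Theorem~1 states that DDBD is finite and correct under Assumption~\ref{ass:feas}.

For the proof they refer to their analysis of CCG (their Proposition~2 and Appendix~A). That route rests on three further results: a complementarity problem is equivalent to the worst-case problem (their Proposition~1), the worst case is attained at an extreme point (their Lemma~1), and infeasibility reduces to a second two-stage problem with a slack variable (their Section~2.2). The shortest related argument we know is that of \citet[Proposition~2]{ZZ13}, which also appears in \citet[proof of Theorem~4]{TSC23}. It takes an exact worst-case vertex in each iteration and shows that a repeated vertex certifies optimality. This does not apply to DDBD as it stands, because the fast oracle can repeat a vertex at an infeasible decision.

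In this paper, we give a proof of the DDBD theorem in which
\begin{enumerate}
\item Termination is read off from the loop condition, for both oracles at once. It does not use that any realization is a worst case.
\item Optimality is checked once, at the last iterate, against one realization at a time. We need neither the existence of a worst case, nor its location, nor the equivalence with the complementarity problem.
\item No auxiliary two-stage problem is introduced.
\end{enumerate}
The gain lies in the steps removed, and we claim no novelty for the two principles that remain. That a violated constraint must be new, and that a relaxation gives a lower bound, are the basis of cutting-plane methods; see \citet{Ben62} and, for robust problems with exact or approximate oracles, \citet{MB09}. The count of vertices and the complementarity problem are taken from \citet{ZZ13}.

\medskip
{\noindent\bf Paper structure:}
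Section~\ref{sec:CCG} defines the quantities that DDBD inherits from CCG. Section~\ref{sec:DDBD} states the method and gives the whole proof of the main theorem. Sections~\ref{sec:F1}--\ref{sec:F2} are not used in that proof. They show that the procedures proposed for the two oracles have the properties that the theorem assumes.

\medskip
{\noindent\bf Notations:}
Vectors and matrices are set in boldface, $\be$ is the all-ones vector, and $N$ is the number of vertices of $U$. We put $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$.

\section{Column-and-Constraint Generation (CCG)}\label{sec:CCG}
In this section, we fix the cost functions and state the result that we import. The cost of $\bx$ under the realization $\bu$ is
\[
Q(\bx,\bu)=\ba^T\bx+\inf\{\bb^T\by:\by\in Y(\bx,\bu)\},
\]
which is $\infty$ exactly when $Y(\bx,\bu)=\emptyset$. For a finite set $V\subseteq U$, let
\[
\underline{Z}(\bx,V)=\max_{\bu\in V}Q(\bx,\bu),\qquad
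\overline{Z}(\bx)=\sup_{\bu\in U}Q(\bx,\bu).
\]
Problem~\eqref{eq:problem} asks for a minimizer of $\overline{Z}$ over $X$.

Let $W=\{\bw\in\real^r_+:\bB^T\bw\leq\bb\}$. A pair $(\by,\bw)\in Y(\bx,\bu)\times W$ is \emph{complementary} for $(\bx,\bu)$ if
\begin{equation}\label{eq:cs}
\bw^T(\bA\bx+\bB\by+\bC\bu-\bc)=0,\qquad \by^T(\bb-\bB^T\bw)=0.
\end{equation}
The complementarity problem of \citet{ZZ13} is
\begin{equation}\label{eq:tilde}
\tilde{Z}(\bx)=\sup\{\ba^T\bx+\bb^T\by:\ \bu\in U,\ (\by,\bw)\text{ is complementary for }(\bx,\bu)\}.
\end{equation}
We use linear duality in the following form \citep[Chapter~7]{Sch86}. The main theorem needs only part~(i).

\begin{fact}\label{fact:lp}
{\rm (i)} If $Q(\bx,\bu)$ is finite, then a complementary pair for $(\bx,\bu)$ exists.\\
{\rm (ii)} If $W\neq\emptyset$ and $(\bc-\bA\bx-\bC\bu)^T\bw$ is bounded above on $W$, then $Y(\bx,\bu)\neq\emptyset$.
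\end{fact}

\section{Duality Driven Benders Decomposition (DDBD)}\label{sec:DDBD}
In this section, we prove the main theorem. At an iterate $\bx$, the method may call two oracles.
\begin{enumerate}
\item The \emph{fast oracle} $\F_1$ returns a vertex $\bu$ of $U$ with $Q(\bx,\bu)\geq\tilde{Z}(\bx)$.
\item The \emph{exact oracle} $\F_2$ returns a point $\bu\in U$. If $\bx$ is infeasible, this point is a vertex with $Q(\bx,\bu)=\infty$.
\end{enumerate}
The oracles specified by \citet{BS18} have these properties. They assume that $\F_1$ returns a vertex, and they justify the same convention for $\F_2$ by their Lemma~1 and the slack problem. Averaging is enough for this. If $\bu=\sum_i\mu_i\bv^i$ is a convex combination of vertices and $\by^i\in Y(\bx,\bv^i)$, then $\sum_i\mu_i\by^i\in Y(\bx,\bu)$. So if $Y(\bx,\bu)$ is empty, some $Y(\bx,\bv^i)$ is empty, and $\bv^i$ can be returned in place of $\bu$.

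The method is Algorithm~\ref{alg:DDBD}. As in the original, its statement presupposes that the minimum in Step~2b is attained.

\begin{algorithm}[H]
\caption{DDBD \citep[Algorithm~2]{BS18}}\label{alg:DDBD}
\begin{itemize}
\item[(1)] Take any $\bu^0\in U$. Set $V^0=\{\bu^0\}$, $LB^0=-\infty$, $UB^0=\infty$ and $k=0$.
\item[(2)] While $LB^k<UB^k$, perform an iteration:
\begin{itemize}
\item[(a)] Increase $k$ by one.
\item[(b)] Let $\bx^k$ minimize $\underline{Z}(\cdot,V^{k-1})$ over $X$, and let $LB^k$ be the minimum.
\item[(c)] Set $\bu^k=\F_1(\bx^k)$, $UB^k=Q(\bx^k,\bu^k)$ and $V^k=V^{k-1}\cup\{\bu^k\}$.
\end{itemize}
\item[(3)] Let $\overline{\bu}=\F_2(\bx^k)$. If $Q(\bx^k,\overline{\bu})=\infty$, add $\overline{\bu}$ to $V^k$, reset $UB^k=\infty$, and resume Step~2. If not, output $\bx^k$.
\end{itemize}
\end{algorithm}

\begin{theorem}[{\citealp[Theorem~1]{BS18}}]\label{thm:main}
Under Assumption~\ref{ass:feas}, Algorithm~\ref{alg:DDBD} stops after at most $N+1$ iterations. Its output $\bx^k$ is feasible and optimal for Problem~\eqref{eq:problem}, with value $\overline{Z}(\bx^k)=UB^k=LB^k$.
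\end{theorem}

\begin{proof}
\emph{Termination.} Assumption~\ref{ass:feas} gives $LB^k<\infty$, so Step~3 either stops or leads to a new iteration. If iteration $k\geq1$ is followed by another, then $UB^k$, whether reset or not, equals $Q(\bx^k,\bv)$ for a vertex $\bv\in V^k$, and the loop condition reads
\[
\max_{\bu\in V^{k-1}}Q(\bx^k,\bu)<Q(\bx^k,\bv).
\]
Hence $\bv\in V^k\setminus V^{k-1}$, which can happen at most $N$ times.

\emph{Optimality.} When the algorithm stops, $UB^k\leq LB^k$, and $\bx^k$ is feasible by the definition of $\F_2$. Take any $\bx\in X$ and any $\bu\in U$ with $Q(\bx^k,\bu)>-\infty$. Fact~\ref{fact:lp}(i) gives a complementary pair $(\by,\bw)$ for $(\bx^k,\bu)$, and
\[
Q(\bx^k,\bu)\ \leq\ \ba^T\bx^k+\bb^T\by\ \leq\ \tilde{Z}(\bx^k)\ \leq\ UB^k\ \leq\ LB^k\ \leq\ \underline{Z}(\bx,V^{k-1})\ \leq\ \overline{Z}(\bx).
\]
The first three inequalities hold by the definitions of $Q$, $\tilde{Z}$ and $\F_1$, and the last two by Step~2b and $V^{k-1}\subseteq U$. The supremum over $\bu$ gives $\overline{Z}(\bx^k)\leq UB^k\leq LB^k\leq\overline{Z}(\bx)$. Thus $\bx^k$ is optimal, and taking $\bx=\bx^k$ gives its value.
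\end{proof}

\subsection{Algorithm for $\F_1$}\label{sec:F1}
We now turn to the concrete oracles. Fix an iterate $\bx=\bx^k$, and let
\[
g(\bu,\bw)=(\bc-\bA\bx-\bC\bu)^T\bw,\qquad R=\{\bw:\bzero\leq\bw\leq\be,\ \bB^T\bw\leq\bzero\}.
\]
For $\by\in Y(\bx,\bu)$ and $\bw\geq\bzero$ we have $g(\bu,\bw)\leq\bw^T\bB\by$. Therefore
\begin{align}
\bw\in W\quad&\Longrightarrow\quad Q(\bx,\bu)\geq\ba^T\bx+g(\bu,\bw),\label{eq:weak}\\
\bw\in R,\ \ g(\bu,\bw)>0\quad&\Longrightarrow\quad Q(\bx,\bu)=\infty.\label{eq:ray}
\end{align}

The fast oracle starts from a maximizer of \eqref{eq:tilde}, so we check that one exists. Since \eqref{eq:problem} is feasible and bounded, $Q$ is finite somewhere, and $W\neq\emptyset$ by Fact~\ref{fact:lp}(i). Then $-\infty<Q(\bx,\bu^0)\leq LB^k<\infty$ by \eqref{eq:weak}, so the feasible set of \eqref{eq:tilde} is nonempty. This set is a finite union of polyhedra, one for each choice of vanishing factors in \eqref{eq:cs}. On it we have $\bb^T\by=g(\bu,\bw)=\max_W g(\bu,\cdot)$, by \eqref{eq:cs} and \eqref{eq:weak}. The last maximum is attained at one of the finitely many vertices of $W\subseteq\real^r_+$, so it is bounded uniformly in $\bu\in U$. Hence \eqref{eq:tilde} has a maximizer. If $\tilde{\bu}$ is its realization and $\bw^0$ maximizes $g(\tilde{\bu},\cdot)$ over $W$, then
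\begin{equation}\label{eq:start}
\ba^T\bx+g(\tilde{\bu},\bw^0)=\tilde{Z}(\bx).
\end{equation}

\begin{algorithm}[H]
\caption{Alternating Maximization \citep[after][Algorithm~3]{BS18}}\label{alg:AM}
\begin{itemize}
\item[(1)] For $t=1,2,\ldots$, let the vertex $\bv^t$ maximize $g(\cdot,\bw^{t-1})$ over $U$, let $\bw^t$ maximize $g(\bv^t,\cdot)$ over $R$, and set $f^t=g(\bv^t,\bw^t)$.
\item[(2)] Stop at the first $t\geq2$ with $f^t\leq f^{t-1}$. Output $\bv^t$ if $f^t>0$, and $\bv^1$ if not.
\end{itemize}
\end{algorithm}

\begin{proposition}
Algorithm~\ref{alg:AM} stops after at most $N+1$ rounds and is a fast oracle.
\end{proposition}
\begin{proof}
The value $f^t$ depends only on the vertex $\bv^t$ and increases strictly before the last round, which gives the bound. If the final $f^t$ is positive, then $Q(\bx,\bv^t)=\infty$ by \eqref{eq:ray}. Otherwise the output is $\bv^1$, and \eqref{eq:weak} and \eqref{eq:start} give
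\[
Q(\bx,\bv^1)\geq\ba^T\bx+g(\bv^1,\bw^0)\geq\ba^T\bx+g(\tilde{\bu},\bw^0)=\tilde{Z}(\bx).\qedhere
\]
\end{proof}

\begin{remark}
The original listing always outputs the last vertex. Our rule only resolves a tie. Since $0\leq f^1\leq f^2\leq\cdots$, a final value of zero forces $t=2$, and $\bv^1$ is then a valid choice for $\bv^2$. Some such rule is necessary: if $R=\{\bzero\}$, every vertex is a valid choice for $\bv^2$, however low its cost.
\end{remark}

\subsection{Algorithm for $\F_2$}\label{sec:F2}
The exact oracle is motivated by the dual formulation of \citet{BdR16}, but its verification does not need their theorem. For $\bw\in\real^r$, consider
\begin{equation}\label{eq:lambda}
\min\{\bd^T\blambda:\ \blambda\geq\bzero,\ \bD^T\blambda+\bC^T\bw\geq\bzero\},
\end{equation}
the dual of $\max_{\bu\in U}(-\bw^T\bC\bu)$. In standard form its matrix is $\bE=[\bD^T,-\mathbf{I}]$. A basis $I$ gives the basic variables $\bM_I\bw$, where $\bM_I=-\bE_I^{-1}\bC^T$, and thus a basic solution $\blambda_I(\bw)$ that is linear in $\bw$. This solution is feasible when $\bM_I\bw\geq\bzero$, and
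\begin{equation}\label{eq:basis}
\bd^T\blambda_I(\bw)=-\bw^T\bC\bv_I,
\end{equation}
where $\bv_I$ is the vector of simplex multipliers of $I$. Since $U$ is a nonempty polytope, \eqref{eq:lambda} has an optimal basis for every $\bw$.

For a polyhedron $P\subseteq W$, let
\[
\tau(P)=\inf_{\blambda(\cdot)}\ \sup_{\bw\in P}\ \bigl[\ba^T\bx+(\bc-\bA\bx)^T\bw+\bd^T\blambda(\bw)\bigr],
\]
where $\blambda(\cdot)$ ranges over the affine maps that are feasible for \eqref{eq:lambda} at every $\bw\in P$. All interiors below are relative to the affine hull of $W$.

\begin{algorithm}[H]
\caption{Dual Basis Cuts \citep[after][Algorithm~4]{BS18}}\label{alg:DBC}
\begin{itemize}
\item[(1)] Start a list of cells with the single, non-primary, cell $W$.
\item[(2)] If $\tau(P)<\infty$ for every listed cell $P$, output $\tilde{\bu}$.
\item[(3)] If a primary cell $W_I$ has $\tau(W_I)=\infty$, let $\hat{\bw}$ maximize $g(\bv_I,\cdot)$ over $\{\bw\in R:\bM_I\bw\geq\bzero\}$. Output a vertex that maximizes $g(\cdot,\hat{\bw})$ over $U$.
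\item[(4)] Otherwise \emph{split} each cell $P$ with $\tau(P)=\infty$. Choose an interior point $\bw^P$ of $P$ and an optimal basis $I$ at $\bw^P$. Let $\bh_1,\ldots,\bh_s$ be the rows of $\bM_I$ that do not vanish identically on $W$. Replace $P$ by the \emph{primary} cell $W_I=\{\bw\in W:\bM_I\bw\geq\bzero\}$ and the non-primary cells
\[
P_j=\{\bw\in P:\ \bh_i\bw\geq0\text{ for }i<j,\ \ \bh_j\bw\leq0\},\qquad j=1,\ldots,s.
\]
Drop the cells with empty interior and repeat from Step~2.
\end{itemize}
\end{algorithm}

\begin{remark}
The original uses ordinary interiors, which requires $W$ to have full dimension. We have also taken the sign of $\bM_I$ from the original text rather than from its listing, and made explicit that $W$ itself can be split and that a split cell leaves the list. Reversing the inequalities one at a time, as in Step~4, is familiar from multiparametric optimization \citep{BMDP02}.
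\end{remark}

\citet[proof of Theorem~2]{BS18} bound the number of iterations by $(d^{2^{d+l}}-1)/(d-1)$, using the depth and degree of the tree of cells. We label each split by a sign pattern and apply the usual count of sign patterns in a hyperplane arrangement.

\begin{theorem}
Algorithm~\ref{alg:DBC} stops after at most $\bigl(2l\binom{d+l}{l}+1\bigr)^l$ splits and is an exact oracle.
\end{theorem}
\begin{proof}
\emph{Termination.} Let $H$ be the set of rows of all the matrices $\bM_I$, and let $S(\bw)=\{\bh\in H:\bh\bw<0\}$. When $P$ is split, none of $\bh_1,\ldots,\bh_s$ is negative at $\bw^P$. At an interior point of $P_j$, the first negative one is $\bh_j$, because an affine function with a local maximum of zero vanishes identically. Now let $P'$ be any cell that is split. It is reached from $W$ through nested non-primary cells, all of which have $\bw^{P'}$ as an interior point. At each of them, $S(\bw^{P'})$ determines whether we have arrived and, if not, which cell comes next. So distinct splits have distinct sets $S(\bw^{P'})\subseteq H$, and there are finitely many splits.

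For the bound, note that $|H|\leq l\binom{d+l}{l}$, and that $H$ has rank at most $l$ since it lies in the row space of $\bC^T$. If $S=S(\bw)$, the polyhedron
\[
\{\bz:\ \bh\bz\leq-1\text{ for }\bh\in S,\ \ \bh\bz\geq0\text{ for }\bh\in H\setminus S\}
\]
contains a positive multiple of $\bw$. A minimal face of a nonempty polyhedron is the solution set of some of its constraints taken as equations \citep[Theorem~8.4]{Sch86}, and here $l$ equations suffice. Any solution $\bz$ of these equations has $S(\bz)=S$. Thus $S$ is determined by at most $l$ out of $2|H|$ equations, which leaves at most $(2|H|+1)^l$ possibilities.

\emph{Exactness.} Since $P\subseteq W_I\cup P_1\cup\cdots\cup P_s$, the listed and dropped cells together cover $W$. The finitely many dropped cells are nowhere dense in $W$ and the listed cells are closed, so the listed cells alone cover $W$.

Suppose that the algorithm stops in Step~2, and let $\bu\in U$. On each listed cell $P$, take a map $\blambda(\cdot)$ that witnesses $\tau(P)<\infty$. Then
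\[
-\bw^T\bC\bu\leq\blambda(\bw)^T\bD\bu\leq\bd^T\blambda(\bw)\qquad\text{for all }\bw\in P.
\]
So $g(\bu,\cdot)$ is bounded above on each cell, and hence on $W$. By Fact~\ref{fact:lp}(ii), $Y(\bx,\bu)\neq\emptyset$. Thus $\bx$ is feasible.

Suppose that it stops in Step~3. The map $\blambda_I$ is feasible on $W_I$, so \eqref{eq:basis} and $\tau(W_I)=\infty$ show that $g(\bv_I,\cdot)$ is unbounded above on the polyhedron $W_I$. It is therefore positive at a recession direction of $W_I$, which after scaling lies in $\{\bw\in R:\bM_I\bw\geq\bzero\}$. As $I$ is an optimal basis, $\bv_I\in U$. The output vertex $\bv$ then satisfies $g(\bv,\hat{\bw})\geq g(\bv_I,\hat{\bw})>0$, and $Q(\bx,\bv)=\infty$ by \eqref{eq:ray}.
\end{proof}

\section{Conclusions}
In this paper, we showed that DDBD terminates because its loop condition forces a new vertex, and that its output is optimal by one chain of inequalities at the last iterate. Neither step requires a structural result on the worst-case problem. Separately, we verified the two concrete oracles, after fixing a tie in the first and passing to relative interiors in the second, and obtained a singly exponential bound for the second.

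\end{document}
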